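# Linearizing Partitions by Parallel Planes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dichotomies produced by $k$ parallel hyperplanes in $\mathbb{R}^n$ become separable by hyperplanes through the origin when each point is replaced by its $\binom{n+k}{k}$ monomials of degree at most $k$. It is proved that, if $n\ge 100k$, no feature map with fewer coordinates achieves this on a sufficiently large finite grid. This determines the sign-rank of multilevel threshold functions exactly in that range. In the same range, the lower bound persists when a sufficiently small probability of error under the Gaussian distribution is allowed. For continuous feature maps on a ball, with no errors, the bound is proved for all $n$ and $k$.

## 1 Introduction

A dichotomy of points in $\mathbb{R}^n$ by one hyperplane is given by the sign of a linear combination of the features $1,x_1,\dots,x_n$. No shorter list of features serves for all such dichotomies, since $n+1$ affinely independent points can be labelled arbitrarily. Likewise, dichotomies by polynomial surfaces of degree at most $k$ are linear in the $\binom{n+k}{k}$ monomials [6], and need that many features for the same reason.

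Another way to go beyond one hyperplane is to use $k$ parallel ones, labelling the regions alternately. This gives the *multilevel threshold functions* [15], here called *$k$-plane functions*:
$$f(x)=\pm\operatorname{sgn}\prod_{j=1}^k (w\cdot x-\theta_j),\qquad w\neq0,\quad \theta_1<\dots<\theta_k .$$
Anthony [2] showed that, for fixed $n$ and $k$, these produce only $O(N^{n+k-1})$ dichotomies of $N$ points. For polynomial surfaces of degree $k$ the exponent is $\binom{n+k}{k}-1$. Parallel planes are therefore much more economical. The question considered here is whether any of this economy can be kept by a linear classifier with well-chosen features.

Say that a map $\phi:X\to\mathbb{R}^D$, where $X\subseteq\mathbb{R}^n$, *linearizes $k$ planes on $X$* if for every $k$-plane function $f$ there is $v\in\mathbb{R}^D$ such that
$$f(x)\,\big(v\cdot\phi(x)\big)>0 \tag{1}$$
for all $x\in X$ not on the planes of $f$. For finite $X$ it is equivalent to consider only planes that miss $X$, and the least possible $D$ is the *sign-rank* of the resulting set of dichotomies. Let $D(n,k)$ be the largest sign-rank over all finite $X\subseteq\mathbb{R}^n$. The map $\phi$ is unrestricted and may depend on $X$. The monomials show that $D(n,k)\le\binom{n+k}{k}$.

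The main result (Corollary 4.4) is that not one dimension can be saved:
$$D(n,k)=\binom{n+k}{k}\qquad\text{whenever } n\ge100k .$$
In this range the lower bound survives a sufficiently small Gaussian probability of error (Corollary 4.5). For continuous maps that linearize $k$ planes on a ball, it holds for all $n$ and $k$ (Theorem 5.1).

## 2 Previous work

Sign-rank measures the limits of linear and kernel classifiers [3], and it characterizes unbounded-error communication complexity [16]. See [1, 9] for accounts of lower-bound methods, and [11] for versions that allow errors.

The simplest lower bound is the VC-dimension. It is weak for parallel planes, because of the following result of Anthony [2], which improved a bound of Olafsson and Abu-Mostafa [15].

**Theorem 2.1** *The number of partitions of $N$ points in $\mathbb{R}^n$ by $k$ parallel hyperplanes is at most $\sum_{i=0}^{n+k-1}\binom{Nk-1}{i}$.*

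It follows that the $k$-plane functions have VC-dimension $O((n+k)\log(k+1))$.

Forster [7] proved that a $p\times q$ sign matrix of spectral norm $\sigma$ has sign-rank at least $\sqrt{pq}/\sigma$. The parity of any $k$ coordinates on $\{0,1\}^n$ is a $k$-plane function, and distinct parities are orthogonal, so $D(n,k)\ge\binom nk^{1/2}$. This leaves a quadratic gap. For slabs, the case $k=2$, both lower bounds are only linear in $n$.

The proof below starts from the normalization behind Forster's bound [7].

**Theorem 2.2** *Suppose that $N\ge D$ and that any $D$ of the vectors $p_1,\dots,p_N\in\mathbb{R}^D$ are linearly independent. Then there is an invertible matrix $A$ such that the unit vectors $u_i=Ap_i/|Ap_i|$ satisfy $\frac1N\sum_i u_iu_i^T=I/D$.*

After this normalization, a limit is taken over larger and larger point sets. The limiting features are merely measurable, but their integrals over hyperplanes have about $n/2$ derivatives. This allows $k$ parallel planes to be merged into one plane of multiplicity $k$. Differentiating with respect to that plane then produces $\binom{n+k}{k}$ independent vectors.

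The smoothing effect of integration over hyperplanes is classical [14]. The differentiation is modelled on the theory of osculating spaces [8]. Klartag and Regev [12] used the spherical Radon transform for communication lower bounds. Bun and Juvekar [4] have recently bounded the average margin of weak sign representations on spheres, obtaining sign-rank lower bounds for intersections. To my knowledge, no earlier work determines $D(n,k)$ for any $k\ge2$ and large $n$.

## 3 A lower bound from orders of vanishing

Let $n\ge2$, and write $x=(y,z)\in\mathbb{R}^{n-1}\times\mathbb{R}$. For $h=(a,b)\in\mathbb{R}^{n-1}\times\mathbb{R}$, let $\Pi_h$ be the plane $z=a\cdot y+b$. Matrix norms are Hilbert–Schmidt norms, $H^r$ is the $L^2$ Sobolev space of order $r$, and $\widehat F(\xi)=\int F(x)e^{-i\xi\cdot x}dx$.

Call a Borel function $F$ on $\mathbb{R}^n$ *admissible* if its values are symmetric positive semidefinite $D\times D$ matrices and $\|F(x)\|\le Ce^{-|x|^2/2}$ for some constant $C$. Its Radon transform is
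$$RF(a,b)=\int_{\mathbb{R}^{n-1}}F(y,a\cdot y+b)\,dy .$$
By semidefiniteness,
$$RF(h)\,v=0\iff F(x)v=0\ \text{ for almost every }x\in\Pi_h. \tag{2}$$

The first lemma is the standard smoothing property, in these coordinates.

**Lemma 3.1** *Let $F$ be admissible and $r\ge0$. If $y^\beta F\in H^r$ for every multi-index $\beta$, then $RF\in H^{r+(n-1)/2}_{\rm loc}$. For $r=0$ the hypothesis always holds.*

**Proof:** Put $\sigma=r+(n-1)/2$ and $\langle\tau\rangle=(1+\tau^2)^{1/2}$. The Fourier transform of $RF$ in the variable $b$ is $J(a,\tau)=\widehat F(-\tau a,\tau)$, and
$$\partial_a^\beta J(a,\tau)=(i\tau)^{|\beta|}\,\widehat{y^\beta F}(-\tau a,\tau).$$
Hence $\langle\tau\rangle^{\sigma-|\beta|}\partial_a^\beta J$ is square integrable when $a$ is restricted to a bounded set. For $|\tau|\le1$ this holds because the function is bounded. For $|\tau|\ge1$ it follows from the substitution $\xi=-\tau a$, whose Jacobian is $|\tau|^{n-1}$.

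Multiply $RF$ by a smooth compactly supported function of $a$, and let $\alpha$ be the Fourier variable dual to $a$. The full Fourier transform of the product is then square integrable with weight $\langle\tau\rangle^{2\sigma}(1+|\alpha|/\langle\tau\rangle)^{2l}$ for every integer $l\ge0$. For $l\ge\sigma$ this weight is at least $(\langle\tau\rangle+|\alpha|)^{2\sigma}$. ∎

The next lemma will be used to merge parallel planes.

**Lemma 3.2** *Let $A$ be a $C^{k-1}$ matrix function on an open interval containing $b$, and let $v_l\to v$. Suppose that $A(t)v_l=0$ at $k$ distinct points $t$, all tending to $b$ as $l\to\infty$. Then $A^{(i)}(b)v=0$ for $0\le i<k$.*

**Proof:** By Rolle's theorem, each coordinate of $A^{(i)}(t)v_l$ has a zero in the interval spanned by the $k$ points. Let $l\to\infty$. ∎

Suppose that $M=RF\in H^s_{\rm loc}$, where $s$ is an integer. Say that $v\in\mathbb{R}^D$ has *order $m$ at $h$*, where $0\le m\le s$, if
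$$\partial_b^iM(h)\,v=0\quad(0\le i<m),\qquad \partial_b^mM(h)\,v\ne0 .$$
This is meaningful for almost every $h$.

**Theorem 3.3** *Let $F$ be admissible and let $M=RF\in H^s_{\rm loc}$, where $k\ge1$ and $s\ge2k-1$. Let $k\le m\le s$. If there is a vector of order $m$ at every $h$ in some set of positive measure, then $D\ge\binom{n+k}{k}$.*

**Proof:** Two elementary facts will be used repeatedly.

(A) If a $C^l$ function vanishes almost everywhere on a measurable set, then so do its partial derivatives of order at most $l$. Indeed, its gradient vanishes at every density point of its zero set, and this can be iterated.

(B) If a matrix function is $C^l$ near a set of positive measure, then on some subset of positive measure its kernel has a basis given by functions that are $C^l$ on an open neighbourhood of the subset. To see this, pass to a subset on which the rank and a nonzero minor of that size are fixed, and use Cramer's rule.

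By the Lusin property of Sobolev functions [5, 13], a function in $H^s$ on a ball agrees with a $C^s$ function, together with all derivatives of order at most $s$, outside a set of arbitrarily small measure. We may therefore take $M$ to be $C^s$, with a set $E$ of positive measure on which $M=RF$ and a vector of order $m$ exists. The set $E$ will be shrunk finitely many times, always keeping positive measure.

*Step 1: a smooth choice of vectors of order $k$.* Suppose that a $C^1$ function $\psi(h)$ has order $j$ at each $h\in E$, where $1\le j\le s$. Applying (A) to $(\partial_b^iM)\psi$ gives
$$(\partial_b^iM)\,\partial_b\psi=-(\partial_b^{i+1}M)\,\psi\qquad(i<j)$$
almost everywhere on $E$. So $\partial_b\psi$ has order $j-1$ almost everywhere on $E$.

Next suppose only that some vector of order $j\ge 1$ exists at each point of $E$. Apply (B) to the matrix obtained by stacking $M,\partial_bM,\dots,\partial_b^{j-1}M$. At each point, at least one of the basis vectors has order exactly $j$. After shrinking $E$, there is thus a $C^{s-j+1}$ function of order $j$ throughout $E$.

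Alternating these two observations lowers the order from $m$ to $k$. Since $s-k+1\ge k$, we obtain a $C^k$ function $\psi$ of order $k$ throughout $E$. Apply the first observation $k$ more times and discard a null set. Then, on $E$,
$$M\,\partial_b^j\psi=0\quad(j<k),\qquad M\,\partial_b^k\psi\ne0. \tag{3}$$

*Step 2: the derivatives of $\psi$ satisfy no relation of degree exactly $k$.* Fix $j<k$. By (2) and (3),
$$F(y,a\cdot y+b)\,\partial_b^j\psi(a,b)=0$$
for almost every $(h,y)\in E\times\mathbb{R}^{n-1}$. Replace the variable $b$ by $z=a\cdot y+b$, which preserves measure. For almost every $x=(y,z)$, the $C^{k-j}$ function
$$a\longmapsto F(x)\,(\partial_b^j\psi)(a,z-a\cdot y)$$
then vanishes almost everywhere on $\{a:(a,z-a\cdot y)\in E\}$. By (A), so do its derivatives. Here $x$ is fixed, so no regularity of $F$ is needed.

Write $T_i=\partial_{a_i}-y_i\partial_b$. We have shown that, for almost every $h\in E$ and almost every $x=(y,z)\in\Pi_h$,
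$$F(x)\,T^\beta\partial_b^j\psi(h)=0\qquad(j<k,\ |\beta|+j\le k).$$
Let $P$ be any polynomial in $n$ variables of degree at most $k$, with homogeneous part $P_k$ of degree $k$. Substitute $\partial_{a_i}=T_i+y_i\partial_b$ in $P(\partial_a,\partial_b)$. Only the term in $\partial_b^k$ survives multiplication by $F(x)$, so
$$F(x)\,P(\partial_a,\partial_b)\psi(h)=P_k(y,1)\,F(x)\,\partial_b^k\psi(h).$$
The exceptional null sets do not depend on $P$.

By (2) and (3), $F(x)\partial_b^k\psi(h)\ne0$ on a subset of $\Pi_h$ of positive measure. If $P(\partial_a,\partial_b)\psi(h)=0$, then $P_k(y,1)$ vanishes on that subset, and hence $P_k=0$.

*Step 3: they satisfy no relation of lower degree.* Suppose that $D<\binom{n+k}{k}$. Then the vectors $\partial^\alpha\psi(h)$, $|\alpha|\le k$, are linearly dependent at every $h\in E$. Let $j\le k$ be least such that those with $|\alpha|\le j$ are dependent on a subset of $E$ of positive measure.

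By (B), after shrinking $E$, there are $C^{k-j}$ functions $c_\alpha$, not all zero at any point of $E$, such that
$$\sum_{|\alpha|\le j}c_\alpha(h)\,\partial^\alpha\psi(h)=0\qquad(h\in E).$$
By the minimality of $j$, at almost every $h\in E$ some $c_\alpha(h)$ with $|\alpha|=j$ is nonzero. Apply $\partial_b^{k-j}$, using (A). Almost everywhere on $E$ this gives a relation whose part of degree $k$ is $\sum_{|\alpha|=j}c_\alpha(h)\,\partial^\alpha\partial_b^{k-j}$. That part is nonzero, contradicting Step 2. ∎

## 4 The exact dimension for finite sets

Let $\gamma$ be the standard Gaussian measure on $\mathbb{R}^n$, and let $\rho$ be its density. Say that $\phi$ linearizes $k$ planes on a finite set $X$ *with error $\varepsilon$* if, for every $k$-plane function, some $v$ satisfies (1) at all but at most $\varepsilon|X|$ of the points of $X$ off the planes.

**Theorem 4.1** *Let $n\ge100k$. Let $X_1,X_2,\dots$ be finite subsets of $\mathbb{R}^n$ whose uniform distributions $\gamma_l$ converge weakly to $\gamma$. Suppose that $\phi_l:X_l\to\mathbb{R}^D$ linearizes $k$ planes with error $\varepsilon_l$, where $\varepsilon_l\to0$. Then $D\ge\binom{n+k}{k}$.*

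Two lemmas are needed. The first turns the sign conditions into exact linear equations.

**Lemma 4.2** *Under the hypotheses of Theorem 4.1, there is a Borel function $Q$ on $\mathbb{R}^n$, whose values are symmetric positive semidefinite $D\times D$ matrices, such that:*

(i) *$\operatorname{tr}Q\le1$ everywhere, and $\int Q\,d\gamma=I/D$;*

(ii) *for any $k$ distinct parallel planes, there is a unit vector $v$ with $Q(x)v=0$ at every point $x$ of these planes.*

**Proof:** On $X_l$, only finitely many vectors $v$ and finitely many strict inequalities are needed. So $\phi_l$ may be perturbed until any $D$ of its values are independent. For large $l$ we have $|X_l|\ge D$. Invertible linear maps and positive rescalings of the feature vectors preserve linearization. By Theorem 2.2, $\phi_l$ may therefore be replaced by a map $u_l$ with
$$|u_l|=1,\qquad \int u_lu_l^T\,d\gamma_l=I/D .$$

The measures $u_l\gamma_l$ and $u_lu_l^T\gamma_l$ are dominated in norm by $\gamma_l$. Along a subsequence they converge weakly to measures $u\gamma$ and $Q\gamma$, where $|u|\le1$ and $Q$ is positive semidefinite and satisfies (i). Fix a Borel set of full measure consisting of Lebesgue points of both $u$ and $Q$, and redefine $Q$ to be zero outside it.

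Given $k$ distinct parallel planes, let $f$ be a corresponding $k$-plane function. Let $v_l$ be a unit vector that represents $f$ through $u_l$ with error $\varepsilon_l$. Pass to a further subsequence along which $v_l\to v$. At each correctly classified point,
$$(v_l\cdot u_l)^2\le|v_l\cdot u_l|=f\,(v_l\cdot u_l).$$
Integrate against a nonnegative continuous function whose support is compact and avoids the planes. The misclassified points contribute $O(\varepsilon_l)$, so in the limit
$$0\le v^TQv\le f\,(v\cdot u)\qquad\text{almost everywhere}.$$

Let $x$ be one of the chosen Lebesgue points, lying on one of the planes. That plane cuts a small ball about $x$ into two halves, on which $f$ has opposite signs. Average the last inequality over each half and let the radius tend to zero. This gives both $v^TQ(x)v\le v\cdot u(x)$ and $v^TQ(x)v\le-v\cdot u(x)$. Thus $v^TQ(x)v=0$, and so $Q(x)v=0$. At all other points of the planes, $Q(x)=0$. ∎

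The limit could, in principle, be degenerate: $Qv$ might vanish on a whole neighbourhood of the planes. The second lemma excludes this unless $D$ is exponentially large.

**Lemma 4.3** *Let $n\ge5$, $s=\lfloor(n-1)/2\rfloor$ and $D\le e^{n/16}/3$. Let $Q$ be Borel, positive semidefinite and satisfy* (i), *and put $M=R(\rho Q)$. Then there are a set $A\subseteq\mathbb{R}^{n-1}$ of positive measure and a number $\delta>0$ with the following property. For $a\in A$, the function $M(a,\cdot)$ agrees almost everywhere with a $C^{s-1}$ function $M_a$, and for $|b|<\delta$ no nonzero $v$ satisfies $M_a^{(i)}(b)v=0$ for all $i<s$.*

**Proof:** Put $F=\rho Q$, so that $\|F\|\le\rho$ and $\|\widehat F\|\le1$. By Plancherel's theorem,
$$\int\|\widehat F\|^2\le(2\pi)^n\int\rho^2=\pi^{n/2}.$$
In polar coordinates, with $w$ uniform on the unit sphere, this says that
$$\mathbb{E}_w\int_{\mathbb{R}}|\tau|^{n-1}\|\widehat F(\tau w)\|^2d\tau\le\Gamma(n/2)\le s!\,.$$

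Let $G_w(t)$ be the integral of $F$ over the plane $w\cdot x=t$, with respect to surface measure. Its Fourier transform is $\widehat F(\tau w)$. Treating $|\tau|\le1$ separately and using $2s\le n-1$,
$$\mathbb{E}_w\|G_w^{(s)}\|_{L^2}^2\le\frac{2+s!}{2\pi}<s!\,.$$
So $\|G_w^{(s)}\|^2_{L^2}\le s!$ for a centrally symmetric set of $w$ of positive measure. For these $w$, identify $G_w$ with its $C^{s-1}$ representative.

Let $A$ consist of those $a$ for which $w=(-a,1)/\lambda$ belongs to this set, where $\lambda=(1+|a|^2)^{1/2}$. For $a\in A$ we may take $M_a(b)=\lambda^{-1}G_w(b/\lambda)$.

Put $T=\sqrt s/2$. A standard normal variable $Z$ satisfies $\Pr(|Z|>T)<e^{-T^2/2}=e^{-s/8}$. Choose $\delta>0$ so that $\Pr(|Z-\theta|>T)\le e^{-s/8}$ whenever $|\theta|<\delta$.

Suppose that the conclusion fails for some $a\in A$, some $|b|<\delta$ and a unit vector $v$. Put $\theta=b/\lambda$ and $g(t)=v^TG_w(t)v$. By (i), $g$ is nonnegative, is at most the standard normal density, and has integral $1/D$. Its derivatives of order less than $s$ vanish at $\theta$. Taylor's formula with integral remainder and the Cauchy–Schwarz inequality give
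$$g(\theta+t)\le\frac{\sqrt{s!}\;|t|^{s-1/2}}{(s-1)!\,\sqrt{2s-1}} .$$
Since $s\ge2$, we have $4T\le2s-1$. Using also $s!\ge(s/e)^s$,
$$\int_{-T}^{T}g(\theta+t)\,dt\le2\sqrt{\frac{T}{2s-1}}\;\frac{T^s}{\sqrt{s!}}\le\Big(\frac e4\Big)^{s/2}\le e^{-s/8}.$$
The rest of the integral of $g$ is at most $e^{-s/8}$, by the choice of $\delta$. Since $s\ge n/2-1$, it follows that $D\ge e^{s/8}/2>e^{n/16}/3$, a contradiction. ∎

**Proof of Theorem 4.1:** First, $3\binom{n+k}{k}\le e^{n/16}$ when $n\ge100k$. For $k=1$ this is the inequality $3(n+1)\le e^{n/16}$, which holds for $n\ge100$. For $k\ge2$, put $t=n/k\ge100$. Then
$$\frac n{16}-\ln\binom{n+k}{k}\ge k\Big(\frac t{16}-1-\ln(1+t)\Big)\ge0.63\,k>\ln3 .$$

Suppose that $D<\binom{n+k}{k}$. Take $Q$ from Lemma 4.2, and $s,M,A,\delta$ from Lemma 4.3. By Lemma 3.1, $M\in H^s_{\rm loc}$.

Fix $a\in A$ and $|b|<\delta$. Choose distinct $b_1,\dots,b_k$ near $b$ at which $M(a,b_j)=M_a(b_j)$. By Lemma 4.2(ii), some unit vector is annihilated by all the $M_a(b_j)$. Let the $b_j$ tend to $b$ and take a convergent subsequence of these vectors. By Lemma 3.2, the limit $v$ satisfies $M_a^{(i)}(b)v=0$ for $i<k$. By Lemma 4.3, $M_a^{(i)}(b)v\ne0$ for some $i<s$.

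For $i<s$, the derivatives $M_a^{(i)}(b)$ agree with the weak derivatives $\partial_b^iM(a,b)$ almost everywhere on $A\times\mathbb{R}$. Hence, for some $m$ with $k\le m<s$, vectors of order $m$ exist on a set of positive measure. Since $s\ge2k-1$, Theorem 3.3 gives $D\ge\binom{n+k}{k}$, a contradiction. ∎

**Corollary 4.4** *If $n\ge100k$, then $D(n,k)=\binom{n+k}{k}$. This sign-rank is attained on the grid $\{1,\dots,L\}^n$ for all sufficiently large $L$.*

**Proof:** Choose finite sets $X_l\subseteq\mathbb{Q}^n$ whose uniform distributions converge to $\gamma$. By Theorem 4.1, some $X_l$ has sign-rank at least $\binom{n+k}{k}$. Every sufficiently large grid contains a scaled and translated copy of this set, and such transformations preserve the class of $k$-plane functions. The monomials give the matching upper bound. ∎

**Corollary 4.5** *If $n\ge100k$, there is $\varepsilon=\varepsilon(n,k)>0$ with the following property. For every Borel map $\phi:\mathbb{R}^n\to\mathbb{R}^D$ with $D<\binom{n+k}{k}$, there is a $k$-plane function $f$ such that*
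$$\gamma\{x: f(x)\,(v\cdot\phi(x))\le0\}\ge\varepsilon\qquad\text{for all }v\in\mathbb{R}^D .$$

**Proof:** Otherwise there are maps $\phi_l$ into dimension $\binom{n+k}{k}-1$ that represent every $f$ with Gaussian error less than $1/l$. For fixed $l$, the error sets are the preimages under $x\mapsto(x,\phi_l(x))$ of the members of one semialgebraic family. They therefore have finite VC-dimension, and their empirical frequencies converge uniformly to their probabilities [18]. So Gaussian samples $X_l$ can be chosen whose uniform distributions converge to $\gamma$ and on which $\phi_l$ has error at most $2/l$. This contradicts Theorem 4.1. ∎

## 5 Continuous feature maps

When the features are continuous, the smoothing in Lemma 3.1 can be repeated, and no restriction on $k$ is needed. Gaining regularity by repeated integration is a familiar device in the theory of functional equations [10].

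**Theorem 5.1** *Let $n,k\ge1$. If a continuous map $\phi:B\to\mathbb{R}^D$ linearizes $k$ planes on an open ball $B\subseteq\mathbb{R}^n$, then $D\ge\binom{n+k}{k}$.*

For $n=1$ this holds because any $k+1$ points can be labelled arbitrarily. So let $n\ge2$.

A *field of class $r$* on an open set $\Omega\subseteq\mathbb{R}^n$ is a family of subspaces $\Lambda(x)\subseteq\mathbb{R}^D$ whose orthogonal projections $P_\Lambda(x)$ are continuous and belong to $H^r_{\rm loc}(\Omega)$. Define
$$\Lambda^*(h)=\Big(\sum_{x\in\Pi_h\cap\Omega}\Lambda(x)\Big)^{\perp}.$$

**Lemma 5.2** *If $\Lambda$ has class $r\ge 0$, then $\Lambda^*$ has class $r+\frac12$ on a dense open set of parameters $h$. Near each point of this set, $\Lambda^*=\ker RF$ for some continuous, compactly supported, admissible $F\in H^r$.*

**Proof:** The dimension of the sum defining $\Lambda^*$ is bounded and lower semicontinuous, so it is locally constant on a dense open set. Let $h_0$ belong to this set. Choose finitely many points of $\Pi_{h_0}\cap\Omega$ whose subspaces span the sum. Choose a smooth $\chi\ge0$, compactly supported in $\Omega$ and positive at these points, and put $F=\chi P_\Lambda$.

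Then $RF$ is continuous, and $\ker RF(h)\supseteq\Lambda^*(h)$, with equality at $h_0$. Comparing dimensions gives equality near $h_0$. By Lemma 3.1, $RF\in H^{r+1/2}_{\rm loc}$.

Since $RF$ has constant rank near $h_0$, the projection onto its kernel is, locally, a smooth function of its entries. Smooth functions of continuous $H^{\sigma}_{\rm loc}$ functions, $\sigma>0$, again belong to $H^\sigma_{\rm loc}$ [17, Chapter 13]. ∎

The incidence relation $z=a\cdot y+b$ can also be written $b=(-y)\cdot a+z$. So the lemma applies equally with points and planes interchanged.

**Proof of Theorem 5.1:** Let $K(h)$ be the space of vectors orthogonal to $\phi(\Pi_h\cap B)$. By (1), $\phi$ is nowhere zero. Applying Lemma 5.2 to the field spanned by $\phi$ shows that $K$ is continuous on a dense open set.

The first aim is to show that, for every integer $r\ge0$, there are a field $\Lambda$ of class $r$ on a dense open set $\Omega\subseteq B$, and a dense open set $V$ of parameters, such that
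$$\phi(x)\in\Lambda(x)\quad(x\in\Omega),\qquad \Lambda(x)\perp K(h)\quad(h\in V,\ x\in\Pi_h\cap\Omega). \tag{4}$$
For $r=0$, take the field spanned by $\phi$.

Suppose that (4) holds for $r$. Then $K\subseteq\Lambda^*$ on $V$. By the Kuratowski–Ulam theorem, $\Pi_h\cap\Omega$ is dense in $\Pi_h\cap B$ for a dense set of $h$. For these $h$, the continuity of $\phi$ gives $\Lambda^*(h)\subseteq K(h)$. Both $K$ and $\Lambda^*$ are continuous on dense open sets. Hence $K=\Lambda^*$ on a dense open set $V'$, which may be taken inside the set given by Lemma 5.2. In particular, $K$ has class $r+\frac12$ on $V'$.

Now define
$$\Lambda'(x)=\Big(\sum_{h\in V':\,x\in\Pi_h}K(h)\Big)^\perp .$$
By Lemma 5.2 with points and planes interchanged, $\Lambda'$ has class $r+1$ on a dense open subset of $B$. It satisfies (4) with $V'$ in place of $V$. This completes the induction.

Take $r$ so large that $H^r\subseteq C^{2k}$. By Lemma 5.2 and the equality $K=\Lambda^*$, there is an admissible $F$ for which $M=RF$ is $C^{2k}$ and $\ker M=K$ on an open box $W$ of parameters. The box can be chosen so that all its planes meet $B$. Put
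$$K_j(h)=\bigcap_{i<j}\ker\partial_b^iM(h),$$
and replace $W$ by a smaller box on which $K_k$ and $K_{k+1}$ have constant dimensions. If these dimensions differ, vectors of order $k$ exist throughout $W$, and Theorem 3.3 finishes the proof.

Suppose instead that $K_k=K_{k+1}$ on $W$. The spaces $K_k$ have local $C^1$ bases. If $\psi$ belongs to such a basis, then
$$(\partial_b^iM)\,\partial_b\psi=-(\partial_b^{i+1}M)\,\psi=0\qquad(i<k),$$
so $\partial_b\psi\in K_k$. Thus, for fixed $a$, the space $S=K_k(a,b)$ does not depend on $b$ within $W$. In particular, $S\subseteq K(a,b)$ for all these $b$.

Fix $(a,b)\in W$, and take distinct $b_1,\dots,b_k$ near $b$. Let $v$ represent a $k$-plane function with planes $\Pi_{(a,b_j)}$. The continuous function $v\cdot\phi$ vanishes on these planes and nowhere else in $B$. So $v\in\ker M(a,b_j)$ for all $j$, but $v\notin S$.

The component of $v$ orthogonal to $S$, once normalized, is a unit vector of $S^\perp$ in all these kernels. Let the $b_j$ tend to $b$. Lemma 3.2 then gives a unit vector in $S^\perp\cap K_k(a,b)=S^\perp\cap S$, which is impossible. ∎

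## 6 Discussion and conclusions

Parallel planes have far smaller capacity than polynomial surfaces, by Theorem 2.1. For $n\ge100k$, it has been shown that the two classes nevertheless need exactly the same number of linear features. For example, slabs in $\mathbb{R}^n$ have VC-dimension $O(n)$, while for $n\ge200$ their sign-rank is exactly $(n+1)(n+2)/2$.

For $n\ge100k$, Corollary 4.4 also determines the sign-rank of every class lying between the $k$-plane functions and the polynomial threshold functions of degree $k$. One such class is the parities of $k$ arbitrary half-spaces. If the separating hyperplane in feature space need not pass through the origin, all these values decrease by exactly one, because the constant feature is then free.

Two limitations remain. First, the proof of Theorem 4.1 uses compactness, and gives no explicit value for the grid size $L$ or the error $\varepsilon$. In particular, it does not determine the sign-rank on $\{0,1\}^n$.

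Secondly, the exact value of $D(n,k)$ is not determined here for $k>n/100$. In that range, monotonicity in $k$ gives $D(n,k)\ge 2^{\Omega(n)}$. The constant $100$ has not been optimized, but some exponential restriction on $D$ is necessary in Lemma 4.3. To see this, cut each coordinate axis into three intervals of equal Gaussian measure, and let $Q$ project onto a different coordinate vector on each of the resulting $3^n$ boxes. Then (i) holds with $D=3^n$, yet every plane lies at positive distance from some box. Theorem 5.1 suggests that $D(n,k)=\binom{n+k}{k}$ holds for all $n$ and $k$.
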